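# The Crossover Process and Learnability: a Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Nock, Patrini, Lattimore and Caetano (2016) bounds the true risk of a classifier by its surrogate risk on a sample shuffled by a Crossover Process (CP), plus Rademacher penalties. We cannot give a simpler proof of that statement, because it is false under its intended boundedness assumption, and vacuous if the assumption is taken literally. It already fails for two features, one linear classifier and a permutation chosen in advance. We prove a corrected theorem, for the same losses, classifiers and shuffle matrices, in which the average over signs that defines the Rademacher CP complexity becomes a maximum. The proof consists of the textbook margin bound and one pointwise inequality. For permutations within classes, the coefficient of the new penalty is optimal. The original inequality follows unchanged when such a permutation moves $O(\sqrt m)$ of the $m$ examples, and this order cannot be improved in general.

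**Keywords**: Supervised learning, Generalization, Rademacher complexity, Data shuffling.

## 1 Introduction

We ask what the performance of a classifier on shuffled data certifies about its performance on the original distribution. A Crossover Process [7] keeps some features in place and mixes the others between examples, in order to hide dependences between features. Its guarantee for learning is the generalization theorem of [7, Section 5]. According to that theorem, mixing within classes costs only one extra penalty, the Rademacher CP complexity (RCP), which is typically $O(1/\sqrt m)$.

A small example shows that this is too cheap. Draw a label $y=\pm1$ and an independent fair bit $t\in\{0,1\}$, and observe $x=(yt/2,\,yt/2)$. The classifier $h(x)=x_1+x_2$ has margin $t$. A zero margin counts as an error, so its true risk is $1/2$. Now pair consecutive examples in each class and exchange their second features. The margins become $0,\frac12,1$ with frequencies $\frac14,\frac12,\frac14$, so the square loss on the shuffled sample tends to $3/8$. All penalties tend to zero, and the theorem would give $1/2\le3/8$. Zero margins are not essential, as we show below.

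The ingredients of a valid bound have a long history. Margin bounds through a ramp loss are due to Koltchinskii and Panchenko [4]; see also Bartlett and Mendelson [2]. In data augmentation, Chen, Dobriban and Lee [3] and Abeykoon, Muia and Goldstein [1] pay for a change of distribution with a transport term added to a Rademacher bound. Our penalty is of this kind. From [7] we borrow the observation that mixing within classes preserves the mean margin, and our two-point examples adapt the toy domain of its Subsection 9.3. We know of no earlier correction or alternative proof of the theorem.

> A shuffle biases the empirical risk, and a sum with random signs cannot control that bias. The same sum with the worst signs does control it, and the proof takes a few lines.

Our **main contribution** is to determine what can be saved of the theorem. We give

- (a) counterexamples to the original statement, for every normalised loss that it covers;
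- (b) a short proof of a corrected statement, with no boundedness assumption;
- (c) a range of shuffles for which the original inequality holds as printed;
- (d) matching lower bounds for (b) and (c).

We also give a short proof of the bound of [7] on the RCP of linear classifiers, which is correct.

**Organisation of the paper** — Notation is fixed in §2 and the process is recalled in §3. The results are stated in §4 and discussed in §5. All proofs are in §6, after the references.

## 2 General notations and definitions

**Learning setting** — Write $[m]=\{1,\dots,m\}$ and $\Sigma_m=\{-1,1\}^m$, and let $\mathbb E_\sigma$ be the uniform average over $\Sigma_m$. The sample $\mathcal S=\{(x_i,y_i):i\in[m]\}$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subseteq\mathbb R^d$. For a set $\mathcal H$ of real-valued classifiers and $h\in\mathcal H$, put

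$$
\mathrm{err}(h)=\Pr_{\mathcal D}[yh(x)\le0],\qquad
L_{\mathcal S}(h)=\frac1m\sum_i\varphi(y_ih(x_i)),\qquad
R_{\mathcal S}(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\frac1m\sum_i\sigma_ih(x_i)\Big|.
$$

The usual measurability conventions apply. As in [7], $\varphi$ is a differentiable proper symmetric (PS) surrogate loss [6, 8]. We use only that $\varphi$ is convex and differentiable and that, for a constant $b_\varphi>0$,

$$
\varphi(z)\ge1_{z\le0},\qquad \varphi(-z)-\varphi(z)=z/b_\varphi. \tag{1}
$$

Differentiating the identity at zero gives $\varphi'(0)=-1/(2b_\varphi)$. We call $\varphi$ *normalised* if $\varphi(0)=1$. The three standard normalised losses are:

| loss | $\varphi(z)$ | $b_\varphi$ |
|---|---|---|
| logistic | $\log_2(1+e^{-z})$ | $\ln2$ |
| square | $(1-z)^2$ | $1/4$ |
| Matsushita | $\sqrt{1+z^2}-z$ | $1/2$ |

**Matrix quantities** — Let $\mathcal M_m$ be the set of real $m\times m$ matrices whose columns each sum to one. A matrix $M$ is *block-class* if $M_{ij}=0$ whenever $y_i\ne y_j$. We write $\mathcal M_m^*$ for the block-class members of $\mathcal M_m$, and $S_m^*$ for the permutation matrices among them.

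## 3 The Crossover Process

Split each observation as $x=(x^{\mathrm a},x^{\mathrm s})$, into *anchor* and *shuffle* features. The CP $\mathcal T$ with shuffle matrix $M$ returns the sample $\mathcal S^{\mathcal T}$ with the same labels and with observations

$$
x_i^M=\Big(x_i^{\mathrm a},\ \sum_jM_{ij}x_j^{\mathrm s}\Big).
$$

Classifiers are understood to be defined at these points. Two assumptions are made in [7]:

- **(i)** each $h\in\mathcal H$ has the form $h(x)=h_{\mathrm a}(x^{\mathrm a})+h_{\mathrm s}(x^{\mathrm s})$;
- **(ii)** $0\le\varphi\le K_\varphi$, and $|h_{\mathrm s}|\le K_{\mathrm s}$ on the domain for all $h\in\mathcal H$.

The bound on $\varphi$ is printed there with the quantifier "$\forall z$". If $z$ ranges over $\mathbb R$, no PS loss qualifies, since (1) gives $\varphi(-z)\ge z/b_\varphi$. The theorem is then vacuously true. As it is meant to cover the three losses above, we read (ii) in the customary way: $\varphi\le K_\varphi$ on an interval containing zero and the margins before and after shuffling. In particular $K_\varphi\ge1$.

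Let $\Delta_i(h)=h(x_i^M)-h(x_i)$. Under (i), this depends on $h_{\mathrm s}$ alone, and the complexity defined in [7] is

$$
\mathrm{RCP}_{\mathcal T}(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\frac1m\sum_i\sigma_i\Delta_i(h)\Big|.
$$

**Definition 1.** The *displacement* of $h$ under $\mathcal T$ is

$$
D_{\mathcal T}(h)=\frac1m\sum_i|\Delta_i(h)|=\max_{\sigma\in\Sigma_m}\Big|\frac1m\sum_i\sigma_i\Delta_i(h)\Big|.
$$

## 4 The Crossover Process and learnability

**The original statement** — The main theorem of [7] asserts that, under (i) and (ii), with probability at least $1-\delta$, all $h\in\mathcal H$ and all $M\in\mathcal M_m^*$ satisfy

$$
\mathrm{err}(h)\le L_{\mathcal S^{\mathcal T}}(h)+\mathrm{RCP}_{\mathcal T}(\mathcal H)+\frac4{b_\varphi}R_{\mathcal S}(\mathcal H)+(2K_\varphi+K_{\mathrm s})\sqrt{\frac2m\log\frac3\delta}. \tag{2}
$$

**Theorem 2.** *Fix $\delta\in(0,1)$ and a PS loss $\varphi$. Let $d=2$, let the first feature be the anchor, and let $\mathcal H$ consist of $h(x)=x_1+x_2$. In each case below, there are a finitely supported $\mathcal D$ and permutations $M\in S_m^*$ such that (i) and (ii) hold, but (2) fails with probability tending to one as $m\to\infty$.*

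- *(a) Suppose $\varphi(z)<1-1/k$ for some $z>0$ and some integer $k\ge2$. Then we can have $\mathrm{err}(h)=1-1/k$, while the right-hand side of (2) tends in probability to $\varphi(z)$.*
- *(b) Suppose $\varphi(0)+2\varphi(z)+\varphi(2z)<2$ for some $z>0$. Then $M$ can be chosen from the labels alone. For a distribution with a single class, it can be fixed before sampling.*

(proof in Subsection 6.1) Case (a) covers every normalised PS loss, because $\varphi'(0)<0$. For the square loss and $z=1$, inequality (2) would certify a vanishing risk for a classifier that is almost always wrong. Case (b) covers the square loss with $z=1/2$, and the other two standard losses with $z$ large. Changing the constants in (2) does not affect either counterexample. The faulty step of the original proof is identified in Subsection 6.6.

**Generalization** — We distinguish two settings, following [7]:

- Setting (A): $h_{\mathrm s}$ is linear and $M\in\mathcal M_m^*$;
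- Setting (B): $M\in S_m^*$.

**Theorem 3.** *Let $\varphi$ be a PS loss and assume (i). For any $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ and all $M\in\mathcal M_m$ satisfy*

$$
\mathrm{err}(h)\le L_{\mathcal S^{\mathcal T}}(h)+c\,D_{\mathcal T}(h)+\frac1{b_\varphi}R_{\mathcal S}(\mathcal H)+3\sqrt{\frac1{2m}\log\frac2\delta}, \tag{3}
$$

*where $c=1/(4b_\varphi)$ in Settings (A) and (B), and $c=1/(2b_\varphi)$ otherwise.*

(proof in Subsection 6.2) One event serves all matrices, so $M$ may be optimised on the sample, as it is in the experiments of [7]. The next result puts the bound back in the form (2).

**Corollary 4.** *Assume also (ii). On the event of Theorem 3, inequality (2) holds for all $h\in\mathcal H$:*

- *(a) for every $M\in\mathcal M_m^*$, if $\mathbb E_\sigma$ is replaced by $c\max_\sigma$ in the definition of the RCP;*
- *(b) for every $M\in\mathcal M_m^*$, if the RCP is instead multiplied by $c\sqrt{2m}$;*
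- *(c) with no change, for every $M\in S_m^*$ that moves at most $2b_\varphi\sqrt{2m\log(3/\delta)}$ indices.*

(proof in Subsection 6.3) For the three standard losses in Settings (A) and (B), we have $c\le1$. Writing $\max_\sigma$ for $\mathbb E_\sigma$ is then the only correction needed. Each part of the corollary is tight in the following sense.

**Theorem 5.** *The following hold even for one linear classifier and block-class permutations.*

- *(a) For every normalised PS loss, (3) is false with any constant $c<1/(4b_\varphi)$.*
- *(b) For every normalised PS loss, (2) remains false if the RCP is multiplied by a factor $o(\sqrt m)$.*
- *(c) For the square loss, there is a distribution with the following property. Whenever $n=n(m)\le m/4$ is even and $n/\sqrt m\to\infty$, some permutation moving $n$ indices violates (2), with probability tending to one.*

(proof in Subsection 6.4)

**Upperbounds for linear classifiers** — Let $w_i=x_i^{\mathrm s}-\sum_jM_{ij}x_j^{\mathrm s}$ and $Q=\sum_i\|w_i\|_2^2$. If $G$ is the Gram matrix of the shuffle features, then $Q=\operatorname{tr}\big((I-M)^\top(I-M)G\big)$. This is the centered inner product of $I$ and $G$ used in [7], and it controls both penalties.

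**Theorem 6.** *Assume (i), with each $h_{\mathrm s}$ of the form $\theta^\top x^{\mathrm s}$ and $\|\theta\|_2\le r$. For all $M\in\mathcal M_m$ and $h\in\mathcal H$,*

$$
D_{\mathcal T}(h)\le r\sqrt{Q/m},\qquad
\mathrm{RCP}_{\mathcal T}(\mathcal H)\le\frac{ur}m\sqrt Q,\quad\text{where } u=\sqrt{1-2^{-m}}\in(0,1).
$$

(proof in Subsection 6.5) The second inequality proves the theorem on linear classifiers in [7, Section 5], which asks for some $u\in(0,1)$ independent of $M$. It does not give the angle-dependent value of $u$ proposed in the appendix of that paper.

## 5 Discussion and conclusion

Preserving the mean margin does not make a shuffle harmless. The shuffle can take margin from a few well-classified examples and spread it over many misclassified ones. What the invariance provides is a factor of two, since the margin gained is exactly half of the total displacement.

Compared with the argument in [7], the proof of Theorem 3 needs no concentration inequality for the shuffled sample, no factorization of the empirical risk, and no concentration of the extra penalty. Probability is used once, on the original sample. The shuffle is then handled one example at a time.

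The displacement need not vanish when a constant fraction of the sample is moved. By Theorem 2, a vanishing penalty in that regime requires further assumptions. We have not examined the results of [7] on fairness, independence and causality, nor its experiments.

## 6 Proofs

All limits of random quantities are in probability, as $m\to\infty$ with $\delta$ fixed.

### 6.1 Proof of Theorem 2

Each distribution below is supported in a square $\mathcal X=[-B,B]^2$, with $B$ independent of $m$. Permuting second features keeps the observations in $\mathcal X$. So (i) and (ii) hold, with $K_{\mathrm s}=B$ and $K_\varphi=\max_{[-2B,2B]}\varphi$.

By Cauchy–Schwarz, $\mathbb E_\sigma|\sum_i\sigma_iv_i|\le\|v\|_2$ for every $v\in\mathbb R^m$. Since $\mathcal H=\{h\}$, every permutation satisfies

$$
R_{\mathcal S}(\mathcal H)\le\frac{2B}{\sqrt m},\qquad \mathrm{RCP}_{\mathcal T}(\mathcal H)\le\frac{2B}{\sqrt m}. \tag{4}
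$$

The right-hand side of (2) is therefore $L_{\mathcal S^{\mathcal T}}(h)+O(1/\sqrt m)$.

**Case (a).** Fix $\eta>0$. For $j\in\{0,\dots,k-1\}$, set

$$
a_j=j(z+\eta),\qquad s_j=z-a_{j+1},
$$

with subscripts read modulo $k$. Draw a uniform *type* $j$ and an independent uniform label $y$, and let $x=y\cdot(a_j,s_j)$. The margin $a_j+s_j$ equals $-\eta$ for $j\le k-2$ and is positive for $j=k-1$. Hence $\mathrm{err}(h)=1-1/k$.

Within each class, form as many disjoint groups as possible that contain one example of each type. Each of the $2k$ combinations of type and label has frequency tending to $1/(2k)$, so the fraction of ungrouped examples tends to zero. Leave those examples fixed. In each group, give the example of type $j$ the second feature of the example of type $j-1$.

This is a block-class permutation, and every grouped example now has margin $a_j+s_{j-1}=z$. Therefore $L_{\mathcal S^{\mathcal T}}(h)\to\varphi(z)<\mathrm{err}(h)$.

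**Case (b).** By continuity, there is $\eta>0$ with

$$
\ell:=\tfrac14\big(\varphi(-2\eta)+2\varphi(z-\eta)+\varphi(2z)\big)<\tfrac12 .
$$

Draw $y$ from any law and an independent $t$ uniform on $\{-\eta,z\}$, and let $x=y\cdot(t,t)$. Then $\mathrm{err}(h)=1/2$.

In each class, pair the examples in order of drawing, leaving out at most one, and exchange the second features within each pair. Both members of a pair with values $t,t'$ get margin $t+t'$. Given the labels, there are at least $m/2-1$ pairs and their values $(t,t')$ are i.i.d. The law of large numbers gives $L_{\mathcal S^{\mathcal T}}(h)\to\ell<\mathrm{err}(h)$. If $y=1$ almost surely, the matrix depends on $m$ only. ∎

### 6.2 Proof of Theorem 3

We use the textbook margin bound for an i.i.d. sample ([5], Theorem 3.3 with the contraction Lemma 5.7). It states that if $\psi:\mathbb R\to[0,1]$ is $\lambda$-Lipschitz, then with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy

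$$
\mathbb E_{\mathcal D}\,\psi(yh(x))\le\frac1m\sum_i\psi(y_ih(x_i))+2\lambda R_{\mathcal S}(\mathcal H)+3\sqrt{\frac1{2m}\log\frac2\delta}. \tag{5}
$$

Take $\lambda=1/(2b_\varphi)$ and the ramp $\psi(z)=\min\{1,\max\{0,1-\lambda z\}\}$. The loss is nonnegative and lies above its tangent at zero, which is $\varphi(0)-\lambda z\ge1-\lambda z$. Hence

$$
1_{z\le0}\le\psi(z)\le\varphi(z).
$$

In particular, the left-hand side of (5) is at least $\mathrm{err}(h)$. Since $\psi$ is nonincreasing and $\lambda$-Lipschitz, all real $z,t$ satisfy

$$
\psi(z)\le\psi(z+t)+\lambda\max\{t,0\}\le\varphi(z+t)+\frac{|t|+t}{4b_\varphi}.
$$

Put $z=y_ih(x_i)$ and $t=y_i\Delta_i(h)$, and average over $i$:

$$
\frac1m\sum_i\psi(y_ih(x_i))\le L_{\mathcal S^{\mathcal T}}(h)+\frac1{4b_\varphi}\Big(D_{\mathcal T}(h)+\frac1m\sum_iy_i\Delta_i(h)\Big). \tag{6}
$$

The last average is at most $D_{\mathcal T}(h)$. Substituting (6) into (5) gives (3) with $c=1/(2b_\varphi)$.

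In Settings (A) and (B), that average is zero. Indeed, let $v_i=h_{\mathrm s}(x_i^{\mathrm s})$. In both settings $\Delta_i(h)=(Mv-v)_i$. As $M$ is block-class with unit column sums, $\sum_iy_iM_{ij}=y_j$ for each $j$, so $\sum_iy_i(Mv-v)_i=0$. This gives $c=1/(4b_\varphi)$. ∎

### 6.3 Proof of Corollary 4

Since $K_\varphi\ge1$, the last term of (3) is at most $2K_\varphi\sqrt{(2/m)\log(3/\delta)}$. The Rademacher term of (3) is at most that of (2). It remains to account for $c\,D_{\mathcal T}(h)$.

Part (a) follows from Definition 1.

For (b), Khinchin's inequality [9] states that $\mathbb E_\sigma|\sum_i\sigma_iv_i|\ge\|v\|_2/\sqrt2$ for all $v\in\mathbb R^m$. As $\|v\|_2\ge\|v\|_1/\sqrt m$, taking $v_i=\Delta_i(h)/m$ gives $D_{\mathcal T}(h)\le\sqrt{2m}\,\mathrm{RCP}_{\mathcal T}(\mathcal H)$.

For (c), a permutation moving $n$ indices has $D_{\mathcal T}(h)\le2K_{\mathrm s}n/m$. For the stated range of $n$,

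$$
c\,D_{\mathcal T}(h)\le\frac{K_{\mathrm s}n}{2b_\varphi m}\le K_{\mathrm s}\sqrt{\frac2m\log\frac3\delta},
$$

which is the unused part of the last term of (2). ∎

### 6.4 Proof of Theorem 5

**Part (a).** Use case (a) of Subsection 6.1. In each group, $k-1$ examples have $|\Delta_i(h)|=z+\eta$, and the remaining one has $|\Delta_i(h)|=(k-1)(z+\eta)$. Thus $D_{\mathcal T}(h)\to2(1-1/k)(z+\eta)$. If (3) holds with a constant $c$, letting $m\to\infty$ gives

$$
1-1/k\le\varphi(z)+2c(1-1/k)(z+\eta).
$$

Letting $k\to\infty$ and $\eta\to0$ yields $c\ge(1-\varphi(z))/(2z)$. As $z\downarrow0$, this tends to $-\varphi'(0)/2=1/(4b_\varphi)$.

**Part (b).** By (4), the RCP multiplied by $o(\sqrt m)$ still tends to zero. So the counterexample of Theorem 2(a) still applies.

**Part (c).** Use the distribution of the introduction with uniform labels. An example has square loss $1$ if $t=0$ and $0$ if $t=1$. Hence $L_{\mathcal S}(h)$ has mean $1/2=\mathrm{err}(h)$ and variance $1/(4m)$.

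Since $n/2\le m/8$, with probability tending to one there are $n/2$ disjoint pairs of positive examples, each containing both values of $t$. Exchange the second features in these pairs. The margins of a pair change from $(0,1)$ to $(\frac12,\frac12)$, so its total loss falls from $1$ to $\frac12$.

By (4) and Chebyshev's inequality, the right-hand side of (2) equals $\frac12-\frac n{4m}+O_{\mathbb P}(1/\sqrt m)$. Since $n/\sqrt m\to\infty$, it is below $1/2$ with probability tending to one. ∎

### 6.5 Proof of Theorem 6

We have $\Delta_i(h)=-\theta^\top w_i$. Therefore $D_{\mathcal T}(h)\le(r/m)\sum_i\|w_i\|_2\le r\sqrt{Q/m}$.

Let $Z=\|\sum_i\sigma_iw_i\|_2$. Then $\mathrm{RCP}_{\mathcal T}(\mathcal H)\le(r/m)\,\mathbb E_\sigma Z$ and $\mathbb E_\sigma Z^2=Q$. The columns of $M$ sum to one, so $\sum_iw_i=0$, and $Z$ vanishes when all signs are $+1$. By Cauchy–Schwarz,

$$
\mathbb E_\sigma Z\le\sqrt{\Pr[Z\ne0]\;\mathbb E_\sigma Z^2}\le\sqrt{(1-2^{-m})\,Q}.\qquad∎
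$$

### 6.6 The step that fails in the original proof

In bounding the term called $B$, Subsection 9.2 of [7] deduces from Lipschitz continuity that

$$
b_\varphi\,\mathbb E_\sigma\sum_i\Big[\varphi(\sigma_ih(x_i))-\varphi(\sigma_ih(x_i^M))\Big]\le\mathbb E_\sigma\Big|\sum_i\sigma_i\Delta_i(h)\Big|. \tag{7}
$$

Lipschitz continuity bounds each summand separately. It therefore gives a sum of absolute values, whereas (7) has the absolute value of a sum.

To see that (7) is false, take the example in part (c) of Subsection 6.4. For the square loss, $\mathbb E_\sigma\varphi(\sigma_iv)=1+v^2$, so each of the $n/2$ pairs contributes $1/2$ to the expectation on the left. The left-hand side of (7) thus equals $n/16$. Its right-hand side is at most $(\sum_i\Delta_i(h)^2)^{1/2}=\sqrt n/2$. Hence (7) fails as soon as $n>64$.
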